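# NONSYMMETRIC AUXILIARY OPERATORS BEYOND THE RELATIVE DUNN CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Auxiliary Problem Principle computes a zero of a maximal monotone operator by means of an auxiliary operator. The convergence theorem of Renaud and Cohen requires the nonsymmetric part of the auxiliary operator to be dominated by the monotonicity of the main one. We show that this theorem is the case $\theta=0$ of a result indexed by an angle $\theta\in[0,\pi/2)$. If the main operator satisfies a two-point inequality limiting its own asymmetry in terms of $\theta$, the auxiliary operator may contain an additional, arbitrary term with Lipschitz constant $\sin\theta$, relative to the modulus of its symmetric part. Below an explicit stepsize bound, the increments tend to zero and every weak cluster point is a solution. The constant $\sin\theta$ is optimal, and so is the stepsize bound when $\theta\le\pi/6$.

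For $\theta>0$, boundedness requires a further assumption, such as coercivity, as a counterexample shows. When the symmetric part is linear, a second theorem covers nonlinear sectorial main operators. When the symmetric part is Lipschitz and an error bound holds, the whole sequence converges linearly.

## 1. Introduction

Let $X$ be a real Hilbert space and let $\Psi:X\to2^X$ be a maximal monotone operator whose set of zeros $Z$ is nonempty. We consider the algorithm which computes $x^{k+1}$ from $x^k$ by solving

$$0\in\frac1\varepsilon\big(\Xi(x^{k+1})-\Xi(x^k)\big)+\Psi(x^{k+1}),\tag{1.1}$$

where

- $\Xi:X\to X$ is an auxiliary operator, which need not be symmetric, that is, the derivative of a function;
- $\varepsilon>0$ is a fixed stepsize.

Proximal, forward-backward and Gauss-Seidel methods all have this form.

Renaud and Cohen [13] proved two convergence results for (1.1). If $\Psi$ is the subdifferential of a coercive function, $\Xi$ may be far from symmetric [13, Proposition 3.1]. Their main result [13, Theorem 3.4] treats a general $\Psi$. It assumes that $\Xi=K'+\varepsilon\Sigma$ with $K$ strongly convex, that $\varepsilon<2/A$, and that

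$$\langle\psi_1-\psi_2,x_1-x_2\rangle\ge\frac1A\|\Sigma(x_1)-\Sigma(x_2)\|^2\qquad\text{for all }\psi_i\in\Psi(x_i).\tag{1.2}$$

We call (1.2) the *relative Dunn condition*. It forces $\Sigma$ to be constant on $Z$, so that $\Xi$ must be symmetric along the solution set. Sequential decomposition methods can violate this requirement however small $\varepsilon$ is.

The closest later result is that of Bùi and Combettes [5]. It extends the theorem, in forward-backward form, to reflexive Banach spaces and variable Bregman distances, under a condition more general than (1.2). That condition meets the same obstruction (see §4). Other authors handle general nonsymmetric operators by changing the algorithm. A projection step is added by Latafat and Patrinos [9], Bùi and Combettes [4] and Giselsson [7], and a momentum term by Morin, Banert and Giselsson [12].

Here the algorithm is left unchanged, and a bound on the asymmetry of $\Psi$ is used to weaken the requirement on $\Xi$. Theorem 3.2 allows $\Xi=K'+\varepsilon\Sigma+R$, where $R$ is any operator with Lipschitz constant $\sin\theta$, provided that (1.2) holds in the form (3.1), which involves $\theta$. For $\theta=0$ this is the theorem of [13]. Every $\theta<\pi/2$ is allowed when $\Psi$ is a subdifferential and $\Sigma=0$. The result therefore connects the two situations studied in [13]. Theorem 3.6 gives a related statement for quadratic $K$ under a sector condition on the derivative of $\Psi$. Both theorems identify the weak cluster points. Outside the setting of [13], the existence of such points needs a further assumption, and we prove that this is unavoidable.

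Our proofs replace the Lyapounov function of [13] by estimates which are nonlocal in the iteration index. Several ideas are borrowed. Multipliers for monotone nonlinearities go back to Zames and Falb [17], and the continuation argument is modelled on Megretski and Rantzer [11]. Phase-shifted test functions appear in Kaplan [8] and in the nonlinear small phase theorem of Chen et al. [6]. Lemma B.2 uses a discrete form of the fractional chain-rule inequality (see [1]) and the sign pattern of the shifted Grünwald formula [10]. The boundary value problem behind Lemma C.1 is that of a Hall plate, treated by complex methods by Wick [16]. To our knowledge, the resulting theorems for (1.1) are new.

Section 2 collects the preliminary material and §3 states the convergence results. Sequential decomposition is discussed in §4 and the convergence rate in §5. The longer proofs are in the appendices.

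## 2. Basic results

### 2.1. Conventions

We fix $x^\sharp\in Z$ and write $\psi^{k+1}=(\Xi(x^k)-\Xi(x^{k+1}))/\varepsilon\in\Psi(x^{k+1})$. A weak cluster point is the weak limit of a subsequence.

The following facts are standard [3]. A maximal monotone operator has a domain with convex closure, is locally bounded at interior points of its domain, and has a graph which is sequentially closed for the weak × strong topology. It is onto if it is strongly monotone. It remains maximal monotone when a continuous monotone map defined on $X$ is added.

The statements of [13] involve a bounded, symmetric, strongly monotone linear operator $M$. We take $M=I$. The general case follows by using the scalar product $\langle M\cdot,\cdot\rangle$ and multiplying the operators by $M^{-1}$.

### 2.2. Convergence under the relative Dunn condition

**Assumption 2.1.** The function $K:X\to\mathbb R$ is convex and differentiable, $K'$ is Lipschitz on bounded sets, and $\langle K'(x_1)-K'(x_2),x_1-x_2\rangle\ge\|x_1-x_2\|^2$ on $\operatorname{dom}\Psi$.

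Integration along segments in the closure of $\operatorname{dom}\Psi$ gives

$$D_K(y,x):=K(y)-K(x)-\langle K'(x),y-x\rangle\ge\tfrac12\|y-x\|^2,\qquad x,y\in\operatorname{dom}\Psi.\tag{2.1}$$

**Theorem 2.2** (Ref. [13], Theorem 3.4 and its proof). *Let $\Xi=K'+\varepsilon\Sigma$, with $K$ as in Assumption 2.1 and $\Sigma$ hemicontinuous. Assume (1.2) and $0<\varepsilon<2/A$. Then (1.1) defines a unique sequence, which is bounded and whose weak cluster points are zeros. Moreover, $\psi^k\to0$ and $\Sigma(x^k)\to\Sigma(x^\sharp)$. The sequence converges weakly if $K'$ is weak-to-weak continuous, and strongly if $\Psi$ is strongly monotone.*

Hemicontinuity is used in [13] only to construct the iterates.

### 2.3. Angle of an operator

**Definition 2.3.** Let $0<\beta<\pi/2$. A bounded linear operator $T$ has *angle at most $\beta$* if, for all $p,q$,

$$\cos\beta\,\big(\langle Tp,q\rangle-\langle Tq,p\rangle\big)\le\sin\beta\,\big(\langle Tp,p\rangle+\langle Tq,q\rangle\big).\tag{2.2}$$

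A locally Lipschitz map $T:X\to X$ has angle at most $\beta$ if, for every $x\in X$ and every finite-dimensional subspace $E$, the derivative of $y\in E\mapsto\operatorname{proj}_ET(x+y)$ satisfies (2.2) almost everywhere.

A maximal monotone operator has angle at most $\beta$ if it can be written $\Psi_1+T$, where $T$ is such a map, $\Psi_1$ is maximal monotone, and all the Yosida regularizations $(\Psi_1^{-1}+\lambda I)^{-1}$, $\lambda>0$, have angle at most $\beta$.

**Remark 2.4.** A maximal monotone operator which is $n$-cyclically monotone, $n\ge3$, has angle at most $\pi/n$. Indeed, its Yosida regularizations are $n$-cyclically monotone, and so are the derivatives in Definition 2.3. Testing on the points $p\cos(2\pi j/n)+q\sin(2\pi j/n)$ gives (2.2), as in Asplund [2]. In particular, a subdifferential has angle at most $\beta$ for every $\beta$.

## 3. Convergence results for Algorithm (1.1)

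### 3.1. General symmetric part

**Assumption 3.1.** There are $\theta\in[0,\pi/2)$ and $A>0$ such that:

- $\Xi=K'+\varepsilon\Sigma+R$, where $K$ satisfies Assumption 2.1, $\Sigma:X\to X$, and $R:X\to X$ is Lipschitz with constant $\sin\theta$;
- $\Psi=\partial J+L^*B$, where $J$ is proper, convex and l.s.c., $L$ is a bounded linear map from $X$ to a Hilbert space $Y$, and $B:X\to2^Y$;
- for all $x_i\in\operatorname{dom}\Psi$, $g_i\in\partial J(x_i)$ and $b_i\in B(x_i)$,

$$\begin{aligned}&2\big(J(x_2)-J(x_1)-\langle g_1,x_2-x_1\rangle\big)+\langle b_1-b_2,L(x_1-x_2)\rangle\\&\qquad\ge\frac1A\|\Sigma(x_1)-\Sigma(x_2)\|^2+\frac{\tan\theta}2\Big(\|L(x_1-x_2)\|^2+\|b_1-b_2\|^2\Big).\end{aligned}\tag{3.1}$$

Exchanging the indices and adding shows that (3.1) implies (1.2) for $\Sigma$. No relation between $R$ and $\Psi$ is required. Define

$$\Gamma(\theta)=\begin{cases}1-\sin\theta&\text{if }\theta\le\pi/6,\\(1-2\theta/\pi)\cos^2\theta&\text{if }\theta\ge\pi/6.\end{cases}$$

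**Theorem 3.2.** *Under Assumption 3.1, let $0<\varepsilon<2\Gamma(\theta)/A$. For every $x^0\in X$, Algorithm (1.1) defines a unique sequence, with the following properties.*

*(i) The sequences $\{x^{k+1}-x^k\}$ and $\{\Sigma(x^k)-\Sigma(x^\sharp)\}$ belong to $\ell^q$ for every finite $q>2\pi/(\pi-2\theta)$. Every weak cluster point of $\{x^k\}$ is a zero of $\Psi$.*

*(ii) The sequence $\{x^k\}$ is bounded, and $\psi^k\to0$, in each of these cases:*

- *$\theta=0$;*
- *$\Psi$ is coercive: there are $r,\mu>0$ such that $\langle\psi,x-x^\sharp\rangle\ge\mu\|x-x^\sharp\|$ whenever $\psi\in\Psi(x)$ and $\|x-x^\sharp\|\ge r$;*
- *$K'$ is Lipschitz on $X$ and $0$ is interior to the range of $\Psi$.*

*(iii) If $\Psi$ is strongly monotone, $\{x^k\}$ converges strongly to its zero. If $\theta=0$ and $K'$ is weak-to-weak continuous, $\{x^k\}$ converges weakly to a zero.*

**Remark 3.3.** For $\theta=0$, take $J=0$, $L=I$, $B=\Psi$ and $R=0$. Then (3.1) is exactly (1.2) and $\Gamma(0)=1$, so Theorem 3.2 contains Theorem 2.2. If $\Sigma=0$, the constant $A$ is arbitrary and the stepsize bound disappears.

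**Remark 3.4.** With $\Sigma=0$, inequality (3.1) holds for the following operators.

(a) Any subdifferential, for every $\theta$. Take $L=0$ and $B=0$.

(b) A bounded linear $T$ of angle at most $\beta$, for $\theta=\pi/2-\beta$. If $P$ is its symmetric part, (2.2) gives $T=P+P^{1/2}SP^{1/2}$ with $S$ skew and $\|S\|\le t:=\tan\beta$. Take $J=\frac12\langle P\cdot,\cdot\rangle$, $L=t^{1/2}P^{1/2}$ and $B=t^{-1/2}SP^{1/2}$.

(c) The operator $x\mapsto C^*F(Cx)$, where $C$ is bounded and linear, and $F$ is strongly monotone and Lipschitz with ratio of constants at least $\sin\theta$. After scaling, $F$ is 1-Lipschitz and strongly monotone with constant $\sin\theta$, so $G=F-\sin\theta\,I$ is Lipschitz with constant $\cos\theta$. Take $J=\frac12\sin\theta\,\|C\cdot\|^2$, $L=\sqrt{\cos\theta}\,C$ and $B=G(C\cdot)/\sqrt{\cos\theta}$. The left-hand side of (3.1) is then at least $\sin\theta\,\|C(x_1-x_2)\|^2$, and the right-hand side is at most this number.

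One operator of type (a) may be added to finitely many of types (b) and (c): add the functions $J$ and take the product of the spaces $Y$. None of these operators needs to be strongly monotone.

**Corollary 3.5.** *Let $\Psi=\partial J+T$ have a zero and let $\Xi=K_0'+C$. Here $J$ is proper, convex and l.s.c., $K_0$ is convex with a derivative which is Lipschitz on bounded sets, and $T$, $C$ are bounded linear operators of angles at most $\beta$, $\alpha$. If $C$ is strongly monotone and $\alpha+\beta\le\pi/2$, Theorem 3.2 applies for every $\varepsilon>0$.*

*Proof.* Let $M$ be the symmetric part of $C/\cos^2\alpha$. Take $K=K_0+\frac12\langle M\cdot,\cdot\rangle$, $\Sigma=0$ and $R=C-M$. In the scalar product defined by $M$, the operator $M^{-1}R$ is the sum of $-\sin^2\alpha\,I$ and a skew operator of norm at most $\sin\alpha\cos\alpha$. Its norm is thus at most $\sin\alpha\le\cos\beta$. Angles do not depend on the scalar product, so Remark 3.4 applies with $\theta=\pi/2-\beta$. □

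### 3.2. Linear symmetric part

When $K$ is quadratic, no representation of $\Psi$ is needed beyond its angle.

**Theorem 3.6.** *Let $\Psi$ have angle at most $\beta\in(0,\pi/2)$ and let $\Xi=I+\varepsilon\Sigma$. Suppose that, for some $A,\Lambda\ge0$ and all $\psi_i\in\Psi(x_i)$,*

$$\|\Sigma(x_1)-\Sigma(x_2)\|^2\le A\langle\psi_1-\psi_2,x_1-x_2\rangle+\Lambda^2\|x_1-x_2\|^2,\tag{3.2}$$

*and that*

$$\frac{\varepsilon A}2+\frac{\varepsilon^2\Lambda^2}{\cos^2\beta}<1.\tag{3.3}$$

*Then, for every $x^0\in X$, (1.1) defines a unique sequence, and $\{x^{k+1}-x^k\}$ and $\{\psi^k\}$ belong to $\ell^2$. Every weak cluster point is a zero of $\Psi$. The sequence is bounded if $0$ is interior to the range of $\Psi$, and converges strongly if $\Psi$ is strongly monotone.*

For $\Lambda=0$, conditions (3.2) and (3.3) are those of [13]. For $A=0$, they allow every Lipschitz $\Sigma$ as soon as $\varepsilon\Lambda<\cos\beta$.

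### 3.3. Optimality

**Proposition 3.7.** *In Theorem 3.2, the Lipschitz constant $\sin\theta$ cannot be increased, for any $\theta$. The stepsize bound cannot be improved if $\theta\le\pi/6$. In Theorem 3.6, the threshold in (3.3) cannot be increased when $A=0$ or $\Lambda=0$.*

*Proof.* Let $\rho>\sin\theta$ and $\beta=\pi/2-\theta$. On $X=\mathbb C$, take $K'=I$, $\Sigma=0$, $R=-\rho e^{i\beta}$ and $\varepsilon\Psi=2(\rho-\cos\beta)e^{i\beta}$. Inequality (3.1) holds by Remark 3.4(b), or by monotonicity if $\theta=0$. The iteration is

$$x^{k+1}=\frac{\cos\beta-\rho-i\sin\beta}{\rho-\cos\beta-i\sin\beta}\,x^k.$$

Thus $|x^k|$ is constant, although $0$ is the only zero.

Next, on $X=\mathbb R$, take $K'=I$, $J(x)=Ax^2/2$, $L=B=0$, $\Sigma(x)=-Ax$ and $R(x)=-x\sin\theta$. Assumption 3.1 holds, and $\varepsilon A=2(1-\sin\theta)$ gives $x^{k+1}=-x^k$.

The first example, with $R$ written as $\varepsilon\Sigma$, and the second, with $\theta=0$, prove the assertion about Theorem 3.6. □

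**Proposition 3.8.** *For every $s>0$, there are an infinite-dimensional Hilbert space, a Lipschitz convex function $J$ having a minimizer, and a skew linear operator $R$ of norm $s$, such that (1.1) with $\Psi=\partial J$, $\Xi=I+R$ and $\varepsilon=1$ generates a sequence with $\|x^k\|\to\infty$.*

**Remark 3.9.** Proposition 3.8 shows that the existence of a zero does not ensure boundedness in Theorem 3.2 when $\theta>0$, or in Theorem 3.6 when $\Lambda>0$. We do not know whether $\Gamma(\theta)$ is optimal for $\theta>\pi/6$, and we do not claim that (3.3) is optimal when $A\Lambda>0$.

## 4. Application to sequential decomposition

Let $X=X_1\times\dots\times X_n$ and $\Psi=\partial J+T$. Assume that $J$ and $K$ are additive with respect to this product, that $K$ satisfies Assumption 2.1, and that $T$ is a bounded linear operator of angle at most $\beta$. Let $U$ be the block upper triangular part of $T$, diagonal included. With $\Xi=K'-\varepsilon U$, Algorithm (1.1) reads

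$$0\in\frac1\varepsilon\big(K'(x^{k+1})-K'(x^k)\big)+(T-U)x^{k+1}+Ux^k+\partial J(x^{k+1}).\tag{4.1}$$

It consists of $n$ minimization problems, solved one after the other.

**Corollary 4.1.** *If $\varepsilon\|U\|\le\cos\beta$, Theorem 3.2 applies to (4.1). If, in addition, $X$ is finite-dimensional, $J$ is polyhedral and $K'$ is Lipschitz, the iterates converge linearly to a zero.*

*Proof.* Take $\Sigma=0$, $R=-\varepsilon U$ and $\theta=\pi/2-\beta$, and use Remark 3.4. The last assertion follows from Theorem 5.1 and Remark 5.2 below. □

**Remark 4.2.** Let $X=\mathbb C\times\mathbb C$, $J=0$ and $T(x_1,x_2)=e^{i\beta}(x_1+x_2,\,x_1+x_2)$. Then $Z=\{(w,-w):w\in\mathbb C\}$, and

$$\langle U(w,-w),(w',-w')\rangle=\operatorname{Re}(e^{i\beta}w\overline{w'}).$$

This form is not symmetric. Hence, for every $\varepsilon>0$, the operator $\Xi$ has nonzero circulation along some closed curve in $Z$. No decomposition of $\Xi$ can then satisfy (1.2).

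In [5], one has $\Psi=\Psi_1+\Psi_2$ with both terms maximal monotone, and $\Xi=f'-\varepsilon\Psi_1$ for a convex function $f$. At two zeros $y,z$, condition (1.1) of that paper reduces to $\langle y-x,\Psi_1(y)-\Psi_1(z)\rangle\le\kappa D_f(x,y)$, here for all $x\in X$. Letting $x\to y$ shows that $\Psi_1$ is constant on $Z$. That condition therefore fails too.

## 5. Convergence rate

**Theorem 5.1.** *Assume the hypotheses of Theorem 3.6, or those of Theorem 3.2 with $K'$ Lipschitz on $X$. Suppose that there are $\kappa,\eta>0$ such that*

$$\psi\in\Psi(x),\ \|\psi\|\le\eta\quad\Longrightarrow\quad\operatorname{dist}(x,Z)\le\kappa\|\psi\|.\tag{5.1}$$

*Then there are $x^\infty\in Z$, $C>0$ and $r\in(0,1)$ such that $\|x^k-x^\infty\|\le Cr^k$ for all $k$.*

**Remark 5.2.** In finite dimension, (5.1) holds whenever the graph of $\Psi$ is a finite union of polyhedra [14]. The corresponding result [13, Theorem 5.12] assumes (1.2), a unique zero and a quadratic $K$.

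# Appendix: proof of technical results

## Appendix A. Tools common to both theorems

### A.1. Normalization and existence of the iterates

Translate so that $x^\sharp=0$, and subtract constants so that $K'$, $\Sigma$ and $R$ vanish at $0$. Replace $\Psi,\Sigma,J,L,B$ by $\varepsilon\Psi,\varepsilon\Sigma,\varepsilon J,\sqrt\varepsilon L,\sqrt\varepsilon B$. The stepsize becomes $1$ and $A$ becomes $\gamma=\varepsilon A$.

Put $\rho=\sin\theta$ for Theorem 3.2. Put $\rho=\varepsilon\Lambda$, $K'=I$ and $R=0$ for Theorem 3.6. Let $N=\Xi-K'$ and $c=(\gamma/2+\rho^2)^{1/2}$. In both cases $c<1$. For Theorem 3.2, this uses $\Gamma(\theta)\le1-\rho$, which is Lemma B.1 at $\varphi=0$. From (3.2), or from (1.2) and the Schwarz inequality, one gets

$$\|N(x_1)-N(x_2)\|^2\le c^2\big(\|x_1-x_2\|^2+2\langle\psi_1-\psi_2,x_1-x_2\rangle\big),\qquad\psi_i\in\Psi(x_i).\tag{A.1}$$

**Lemma A.1.** *The operator $P=(\Xi+\Psi)^{-1}$ is single-valued and everywhere defined. Both $P$ and $N\circ P$ are Lipschitz with constant $1/(1-c)$. The same is true with $\Psi+\delta I$, $\delta>0$, in place of $\Psi$.*

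*Proof.* The map $G=(K'+\Psi)^{-1}$ is everywhere defined and nonexpansive. Let $p_i=K'(x_i)+\psi_i$, $t=\|x_1-x_2\|$ and $m=\langle\psi_1-\psi_2,x_1-x_2\rangle$. Then $t\|p_1-p_2\|\ge t^2+m$, so $\|p_1-p_2\|^2\ge t^2+2m$. By (A.1), $N\circ G$ is a contraction with constant $c$. Hence $P=G\circ(I+N\circ G)^{-1}$ has the stated properties. Adding $\delta I$ to $\Psi$ preserves (A.1). □

### A.2. A perturbed algorithm

Sequences are indexed by $\mathbb Z$, and maps act on them term by term. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are also used in $\ell^2$. Let $(\tau u)^k=u^{k-1}$ and $\Delta=I-\tau$. The operator $\Pi_m$ replaces the terms with $|k|>m$ by zero.

A sequence is *causal* if it vanishes for $k\le0$. A pair $(u,\psi)$ is *admissible* if $\psi^k\in\Psi(u^k)$ for all $k$. Since $0\in\Psi(0)$, truncation preserves admissibility.

For $\delta\ge0$ and causal $f\in\ell^2$, Lemma A.1 provides a unique causal admissible solution of

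$$\Delta\Xi(u)+\psi+\delta u=f.\tag{A.2}$$

The iterates $x^k$, $k\ge1$, correspond to $\delta=0$ and to the sequence $f_0$ whose only nonzero term is $f_0^1=\Xi(x^0)$.

**Lemma A.2.** *If $\delta\ge5$, then $u\in\ell^2$. For any $\delta$, if $u\in\ell^2$, then $N(u)$, $\Sigma(u)$ and $\psi$ belong to $\ell^2$, and*

$$\delta\|u\|\le\|f\|+\|\Delta N(u)\|.\tag{A.3}$$

*Proof.* Convexity of $K$ gives

$$\langle K'(u^k)-K'(u^{k-1}),u^k\rangle\ge D_K(0,u^k)-D_K(0,u^{k-1}).\tag{A.4}$$

Multiplying (A.2) by $\Pi_mu$ therefore yields

$$\delta\|\Pi_mu\|^2+\langle\psi,\Pi_mu\rangle\le\big(\|f\|+\|\Pi_m\Delta N(u)\|\big)\|\Pi_mu\|.\tag{A.5}$$

By (A.1), $2\langle\psi,\Pi_mu\rangle\ge\|\Pi_mN(u)\|^2-\|\Pi_mu\|^2$. Also $\|\Pi_m\Delta N(u)\|\le2\|\Pi_mN(u)\|$. Young's inequality now gives

$$\big(\delta-\tfrac92\big)\|\Pi_mu\|^2+\tfrac14\|\Pi_mN(u)\|^2\le\|f\|\,\|\Pi_mu\|.$$

This proves the first assertion, and shows that $u\in\ell^2$ implies $N(u)\in\ell^2$. In that case $u$ is bounded, so $K'(u)$ and $R(u)$ are in $\ell^2$. Hence $\Sigma(u)\in\ell^2$, and $\psi\in\ell^2$ by (A.2). Finally, (A.3) follows from (A.5) and $\langle\psi^k,u^k\rangle\ge0$. □

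**Lemma A.3.** *Suppose there are constants $C_\delta>0$, nonincreasing in $\delta>0$, such that $\|u\|\le C_\delta\|f\|$ whenever the solution $u$ of (A.2) belongs to $\ell^2$. Then $u\in\ell^2$ for every $\delta>0$ and every causal $f\in\ell^2$.*

*Proof.* The conclusion holds for $\delta\ge5$. Fix $\delta_0>0$. Assume that it holds for some $\delta>\delta_0$, and let $\delta'\in[\delta_0,\delta]$ satisfy $(\delta-\delta')C_{\delta_0}\le1/2$.

Let $u$ solve (A.2) with data $(\delta',f)$. By uniqueness, it coincides up to index $m$ with the solution for the data $(\delta,\,f+(\delta-\delta')\Pi_mu)$. Therefore

$$\|\Pi_mu\|\le C_{\delta_0}\|f\|+\tfrac12\|\Pi_mu\|,$$

and $u\in\ell^2$. Finitely many such steps reach $\delta_0$. □

**Lemma A.4.** *For fixed $f$ and $k$, the terms $u^k$, $\Sigma(u^k)$ and $\psi^k$ converge, as $\delta\to0$, to their values at $\delta=0$.*

*Proof.* One has $u^k=P\big(f^k+\Xi(u^{k-1})-\delta u^k\big)$. If $\Xi(u^{k-1})$ converges, the Lipschitz property of $P$ shows that $u^k$ is bounded for small $\delta$, and then that it converges. Continuity of $N\circ P$, $K'$ and $R$ gives the convergence of $\Xi(u^k)$, $\Sigma(u^k)$ and $\psi^k$. The result follows by induction on $k$. □

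## Appendix B. General symmetric part

Let $a=2\theta/\pi\in[0,1)$. Define $\Delta^s=(I-\tau)^s$ by the binomial series. For $0<s<1$,

$$(1-z)^s=\sum_{j\ge1}w_j(s)(1-z^j),\qquad |z|\le1,\tag{B.1}$$

where $w_1(s)=s$ and $w_{j+1}(s)=\frac{j-s}{j+1}w_j(s)$. These weights are positive and decreasing, and their sum is $1$.

Write $\hat u(\omega)=\sum_ku^ke^{-ik\omega}$ for $0<\omega<2\pi$, and let $\int$ stand for $\frac1{2\pi}\int_0^{2\pi}d\omega$. With $\varphi=(\pi-\omega)/2$ and $d=2\cos\varphi=|1-e^{-i\omega}|$, the symbol of $\Delta^s$ is $d^se^{is\varphi}$.

**Lemma B.1.** *For $|\varphi|\le\pi/2$,*

$$F(\varphi):=\big(\cos((1-a)\varphi)-\sin\theta\big)\cos(a\varphi)-\Gamma(\theta)\cos\varphi\ge0.$$

*Proof.* The function $F$ is even and $F(\pi/2)=0$. On $[0,\pi/2]$, put

$$W=\cos^2(a\varphi)\,\big(F/\cos(a\varphi)\big)'.$$

Then $W(0)=0$ and $W'=(F''+a^2F)\cos(a\varphi)$, where

$$F''+a^2F=\frac{1-a}2\Big((3a-1)\cos((1-2a)\varphi)+(2\Gamma-1)(1+a)\cos\varphi\Big).$$

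The ratio $\cos\varphi/\cos((1-2a)\varphi)$ is nonincreasing on $[0,\pi/2)$.

If $a\le1/3$, then $2\Gamma\ge1$, so $W'$ can only change sign from positive to negative. Since $W(0)=0$, the same is true of $W$. Thus $F/\cos(a\varphi)$ first increases and then decreases. It vanishes at both ends, so it is nonnegative.

If $a\ge1/3$, then $2\Gamma\le1$, so $W'$ can only change sign from negative to positive. The definition of $\Gamma$ gives $F'(\pi/2)=0$, hence $W(\pi/2)=0$. Consequently $W\le0$, and $F/\cos(a\varphi)$ decreases to $0$. □

**Lemma B.2.** *Let $(u,\psi)$ be admissible, with $u$, $\psi$ and $\sigma=\Sigma(u)$ in $\ell^2$. Then*

$$\langle\psi,\Delta^au\rangle\ge\frac1\gamma\int d^a\cos(a\varphi)\,|\hat\sigma|^2,\tag{B.2}$$

$$\langle\Delta K'(u),\Delta^au\rangle\ge\int d^{1+a}\cos((1-a)\varphi)\,|\hat u|^2,\tag{B.3}$$

$$|\langle\Delta R(u),\Delta^au\rangle|\le\rho\int d^{1+a}|\hat u|^2.\tag{B.4}$$

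*Proof.* By truncation, we may assume that $u$ and $\psi$ have finite support. Write $w_j=w_j(a)$, with $w_j=0$ if $a=0$.

*Proof of (B.2).* For $a=0$, this follows from (1.2). Let $a>0$. Choose $g^\sharp\in\partial J(0)$ and $b^\sharp\in B(0)$ with $g^\sharp+L^*b^\sharp=0$. Replacing $J$ by $J-J(0)-\langle g^\sharp,\cdot\rangle$ and $B$ by $B-b^\sharp$ changes neither $\Psi$ nor (3.1). We can thus write $\psi=g+L^*b$, where $g^k\in\partial J(u^k)$, $b^k\in B(u^k)$, and $g$, $b$ have finite support. Put $y=Lu$.

The symmetric part of $\Delta^a$ is

$$S=\frac12\sum_{j\ge1}w_j(I-\tau^j)^*(I-\tau^j),$$

and its symbol is $d^a\cos(a\varphi)$. Apply (3.1) at $(x_1,x_2)=(u^k,u^{k-j})$, multiply by $w_j/2$, and sum over $k$ and $j$. The values of $J$ cancel, and we obtain

$$\langle g,\Delta^au\rangle+\langle b,Sy\rangle\ge\frac1\gamma\langle\sigma,S\sigma\rangle+\frac{\tan\theta}2\big(\langle y,Sy\rangle+\langle b,Sb\rangle\big).$$

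The symbol of $\Delta^a-S$ has modulus $d^a|\sin(a\varphi)|\le\tan\theta\;d^a\cos(a\varphi)$. Hence

$$\langle b,(\Delta^a-S)y\rangle\ge-\frac{\tan\theta}2\big(\langle y,Sy\rangle+\langle b,Sb\rangle\big).$$

Adding these two inequalities gives (B.2).

*Proof of (B.3).* Let $h=K'(u)-u$ and $K_0=K-\frac12\|\cdot\|^2$. By (2.1),

$$\langle h^k,u^k-u^{k-j}\rangle\ge K_0(u^k)-K_0(u^{k-j}).$$

Summing over $k$ gives $\langle h,(I-\tau^j)u\rangle\ge0$ for every $j\in\mathbb Z$. On the other hand,

$$\Delta^*\Delta^a=(I-\tau^{-1})+\sum_{j\ge1}(w_j-w_{j+1})(I-\tau^j),$$

and the coefficients are nonnegative. Thus $\langle\Delta h,\Delta^au\rangle\ge0$. It remains to observe that $\langle\Delta u,\Delta^au\rangle$ is the right-hand side of (B.3).

*Proof of (B.4).* Let $s=(1+a)/2$. By (B.1),

$$d^{1+a}=2^s\sum_{j\ge1}w_j(s)(1-\cos^j\omega).$$

Each $\cos^j\omega$ is a convex combination of functions $\cos(m\omega)$. Hence there are $c_m\ge0$ such that

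$$\int d^{1+a}|\hat v|^2=\sum_{m\ge1}c_m\|v-\tau^mv\|^2\qquad\text{for all }v\in\ell^2.$$

It follows that $\int d^{1+a}|\widehat{R(u)}|^2\le\rho^2\int d^{1+a}|\hat u|^2$. The Schwarz inequality gives (B.4). □

*Proof of Theorem 3.2.* Existence and uniqueness follow from Lemma A.1. The rest of the proof has four stages.

*An a priori estimate.* Suppose that the solution of (A.2) belongs to $\ell^2$, with $\delta>0$. Lemmas A.2 and B.2 apply. Multiply (A.2) by $\Delta^au$ and set

$$V_1^2=\frac{d^{2+a}|\hat u|^2}{\cos(a\varphi)},\qquad V_2^2=d^a\cos(a\varphi)|\hat\sigma|^2.$$

One has $|\langle\Delta\sigma,\Delta^au\rangle|\le\int V_1V_2$. By Lemma B.1, the terms involving $K'$ and $R$ together contribute at least $\frac\Gamma2\int V_1^2$. Therefore

$$\int\Big(\frac\Gamma2V_1^2-V_1V_2+\frac1\gamma V_2^2\Big)+\delta\langle u,\Delta^au\rangle\le\langle f,\Delta^au\rangle.$$

The quadratic form is positive definite because $\gamma<2\Gamma$. Since $\cos\theta\le\cos(a\varphi)\le1$, there is $c_1=c_1(\theta,\gamma)>0$ such that

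$$c_1\big(\|\Delta^{1+a/2}u\|^2+\|\Delta^{a/2}\sigma\|^2\big)+\delta\cos\theta\,\|\Delta^{a/2}u\|^2\le\langle f,\Delta^au\rangle.\tag{B.5}$$

*Removal of the summability assumption.* The right-hand side of (B.5) is at most $2\|f\|\|u\|$, and $d\le2d^{a/2}$. Hence

$$\|\Delta N(u)\|\le\|\Delta\sigma\|+\|\Delta u\|\le C(1+\delta^{-1/2})\sqrt{\|f\|\|u\|},$$

with $C$ independent of $\delta$. Together with (A.3), this gives

$$\|u\|\le\big(2\delta^{-1}+C^2\delta^{-2}(1+\delta^{-1/2})^2\big)\|f\|.$$

By Lemma A.3, inequality (B.5) holds for all $\delta>0$ and all causal $f\in\ell^2$.

Take $f=f_0$. The right-hand side of (B.5) is then $\langle\Xi(x^0),u^1\rangle$. Each term of $\Delta^{1+a/2}u$ and $\Delta^{a/2}\sigma$ involves only finitely many terms of the causal sequences $u$ and $\sigma$. Lemmas A.1 and A.4 and Fatou's lemma thus give, at $\delta=0$,

$$\|\Delta^{1+a/2}u\|^2+\|\Delta^{a/2}\sigma\|^2\le\frac{\|\Xi(x^0)\|^2}{c_1(1-c)}.$$

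*Proof of (i).* The coefficients of $(1-z)^{-a/2}$ are $O(j^{a/2-1})$. By Young's convolution inequality, $\Delta^{-a/2}$ maps causal sequences of $\ell^2$ boundedly into $\ell^q$ for $q>2/(1-a)$. Hence

$$\|\Delta u\|_{\ell^q}+\|\sigma\|_{\ell^q}\le C(\theta,\gamma,q)\,\|\Xi(x^0)\|.\tag{B.6}$$

This is the first assertion. In particular, $x^k-x^{k-1}\to0$ and $e^k:=N(x^k)-N(x^{k-1})\to0$. Since $K'$ is Lipschitz on bounded sets, $\psi^k\to0$ along every bounded subsequence of $\{x^k\}$. Closedness of the graph shows that weak cluster points are zeros.

*Proof of (ii) and (iii).* If $\theta=0$, then $R$ is constant and (1.2) holds. Boundedness and the assertion on weak convergence follow from the proof of Theorem 2.2, the iterates being supplied by Lemma A.1.

If $\Psi$ is coercive, put $D_k=D_K(0,x^k)$. By (A.4),

$$D_k-D_{k-1}\le-\langle\psi^k,x^k\rangle+\|e^k\|\,\|x^k\|.$$

For large $k$, either $D_k\le D_{k-1}$ or $\|x^k\|<r$. Since $D_K(0,\cdot)$ is bounded on bounded sets, $\{D_k\}$ is bounded. So is $\{x^k\}$, by (2.1).

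If $K'$ is Lipschitz on $X$, then $\psi^k\to0$. When $0$ is interior to the range of $\Psi$, local boundedness of $\Psi^{-1}$ shows that $\{x^k\}$ is bounded.

In all three cases, boundedness implies $\psi^k\to0$. Finally, a strongly monotone operator is coercive, and for such an operator $\psi^k\to0$ implies $x^k\to x^\sharp$. □

## Appendix C. Linear symmetric part

Let $\nu=\beta/\pi$ and define, for $0\le\omega\le2\pi$,

$$\Phi(\omega)=\int_0^{1/2}e^{i(\omega-\pi)t}\,\frac{(\tan\pi t)^\nu}{\sin\pi t}\,dt.$$

One has $\Phi(2\pi-\omega)=\overline{\Phi(\omega)}$. On $[\pi,2\pi]$, the real part of $\Phi$ is positive and decreasing, and its imaginary part increases from $0$. The formula $\int_0^{\pi/2}\tan^st\,dt=\pi/(2\cos(\pi s/2))$, $|s|<1$, gives $\arg\Phi(2\pi)=\beta/2$.

Let $Q$ be the real convolution operator with symbol $Q(\omega)=\Phi(\omega)/\overline{\Phi(\omega)}$. The preceding observations show that

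$$|Q(\omega)|=1,\qquad\operatorname{Re}Q(\omega)\ge\cos\beta.\tag{C.1}$$

**Lemma C.1.** *If $\Psi$ has angle at most $\beta$ and $0\in\Psi(0)$, then $\langle\psi,Q\Delta u\rangle\ge0$ for every admissible pair in $\ell^2$.*

*Proof.* We first prove the inequality for $n$-periodic sequences, the sum being taken over one period.

*Smooth maps.* Let $T$ be a smooth map of a Euclidean space $E$ whose derivative satisfies (2.2), and let $u$ be $n$-periodic in $E$. Since $\Delta u$ has zero mean, we can write

$$(\Delta u)^k=-\sin\beta\sum_\omega c_\omega\overline{\Phi(\omega)}\,e^{ik\omega}.$$

Here $\omega$ runs over $2\pi j/n$, $0<j<n$. The coefficients lie in the complexification of $E$ and satisfy $c_{2\pi-\omega}=\overline{c_\omega}$.

The function $\tan\pi\zeta$ maps the upper half-plane into itself. Using the principal power, let $F$ be a primitive there of

$$F'(\zeta)=(\tan\pi\zeta)^\nu\sum_\omega c_\omega\frac{e^{i(\omega-\pi)\zeta}}{\sin\pi\zeta}.$$

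The function $F'$ is $n$-periodic and decays exponentially as $\operatorname{Im}\zeta\to\infty$. Hence $F$ is $n$-periodic. Near the real axis,

$$|F'(t+iy)|\le C\operatorname{dist}(t,\tfrac12\mathbb Z)^{\nu-1}.\tag{C.2}$$

This bound is integrable, and $F$ extends continuously to the axis.

Put $U=\operatorname{Im}F$ and $W=\operatorname{Im}(e^{-i\beta}F)$. On the real axis, $F'$ is real on $(k,k+\frac12)$ and $e^{-i\beta}F'$ is real on $(k-\frac12,k)$. Thus $U$ is constant on the first interval and $W$ is constant on the second. Integration gives

$$U(k)-U(k-\tfrac12)=(\Delta u)^k,$$

$$W(k+\tfrac12)-W(k)=-\sin\beta\sum_\omega c_\omega\Phi(\omega)e^{ik\omega}=(Q\Delta u)^k.$$

Choose the constant in $F$ so that $U=u^k$ on $[k,k+\frac12]$.

Write $F'=p+iq$. Then $U_t=q$, $U_y=p$, $W_t=q\cos\beta-p\sin\beta$ and $W_y=p\cos\beta+q\sin\beta$. For $\eta>0$, Green's formula gives

$$\int_0^n\langle T(U),W_t\rangle(t+i\eta)\,dt=\int_\eta^\infty\!\!\int_0^n\big(\langle T'U_t,W_y\rangle-\langle T'U_y,W_t\rangle\big)\,dt\,dy,$$

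where $T'=T'(U)$. The integrand on the right equals

$$\sin\beta\,\big(\langle T'p,p\rangle+\langle T'q,q\rangle\big)-\cos\beta\,\big(\langle T'p,q\rangle-\langle T'q,p\rangle\big),$$

which is nonnegative by (2.2). Letting $\eta\to0$, with the help of (C.2), yields

$$\sum_{k=0}^{n-1}\langle T(u^k),(Q\Delta u)^k\rangle\ge0.$$

*General operators.* If $T$ is locally Lipschitz, let $E$ be the span of the $u^k$ and mollify $\operatorname{proj}_ET$ on $E$. Since (2.2) is linear in the derivative, it is preserved, and the periodic inequality passes to the limit.

Now let $\Psi=\Psi_1+T$ as in Definition 2.3. If $\psi_1^k\in\Psi_1(u^k)$, then $\psi_1^k$ is the value of $(\Psi_1^{-1}+\lambda I)^{-1}$ at $u^k+\lambda\psi_1^k$. Letting $\lambda\to0$ proves the periodic inequality for $\Psi_1$. By addition, it holds for $\Psi$.

*Nonperiodic sequences.* Periodize an admissible pair of finite support with a period $n\to\infty$. The periodic sums are Riemann sums for the Fourier integral representing $\langle\psi,Q\Delta u\rangle$, whose integrand is continuous. This proves the lemma for finite support. The general case follows by truncation. □

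*Proof of Theorem 3.6.* Existence and uniqueness follow from Lemma A.1. Suppose that the solution of (A.2) belongs to $\ell^2$, with $\delta>0$. Put $v=\Delta u$ and $\chi=\psi+\delta u$, which belongs to $\ell^2$ by Lemma A.2.

The operator $\Psi+\delta I$ has angle at most $\beta$ and satisfies (3.2). Apply (3.2) to consecutive terms and use $\Delta\Sigma(u)=f-v-\chi$:

$$\|f-v-\chi\|^2\le\gamma\langle\chi,\Delta^*v\rangle+\rho^2\|v\|^2.$$

Lemma C.1 gives $\langle\chi,Qv\rangle\ge0$. With $\lambda=(2-\gamma)\cos\beta$ and $H=2I-\gamma\Delta^*-\lambda Q$, it follows that

$$\|\chi\|^2+\langle\chi,Hv\rangle+(1-\rho^2)\|v\|^2\le2\langle f,v+\chi\rangle.\tag{C.3}$$

By (C.1), the symbol of $H$ satisfies

$$\begin{aligned}|H|^2&\le4-\gamma(2-\gamma)d^2-4\lambda\cos\beta+2\lambda\gamma d+\lambda^2\\&\le4-4\lambda\cos\beta+\frac{2\lambda^2}{2-\gamma}=4-2(2-\gamma)\cos^2\beta.\end{aligned}$$

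By (3.3), the last number is smaller than $4(1-\rho^2)$. The left-hand side of (C.3) is therefore positive definite, and

$$\|v\|+\|\chi\|\le C\|f\|,\tag{C.4}$$

where $C$ depends only on $\beta$, $\gamma$ and $\rho$.

Monotonicity gives $\delta\|u\|\le\|\chi\|$. By Lemma A.3, (C.4) holds for every $\delta>0$. By Lemma A.4 and Fatou's lemma, it holds for $\delta=0$. Taking $f=f_0$ proves the summability assertions. The other assertions follow from $\psi^k\to0$, as in Appendix B. □

## Appendix D. An unbounded sequence

*Proof of Proposition 3.8.* Let $X=L^2((0,\infty),e^{-\omega}d\omega;\mathbb C)$, regarded as a real Hilbert space, and let $R$ be multiplication by $is$. The function

$$G(t)=\frac{1+st}{1+t^2}$$

attains its maximum over $[0,\infty)$ at some $h>0$. It satisfies $G(h)>1$, and is positive and decreasing on $[h,\infty)$.

Choose $1<q<G(h)$. For $m\ge0$, put $y_m(\omega)=q^me^{imh\omega}$ and $p_m=\Xi(y_m-y_{m+1})$. Direct integration gives $\langle\Xi y_m,y_j\rangle=q^{m+j}G((j-m)h)$. Hence

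$$\alpha_m:=\langle p_m,y_{m+1}\rangle=q^{2m+1}(G(h)-q)>0,\qquad\langle p_m,y_j\rangle\le0\quad(j\ge m+2).$$

Also $e_m:=\langle p_m,y_m-y_{m+1}\rangle=\|y_m-y_{m+1}\|^2>0$.

Choose successively positive integers $n_m$ so large that $\lambda_m=1/n_m$ satisfies $\lambda_m\|p_m\|\le1$ and, for all $j<m$,

$$\lambda_me_m\le2^{j-m}\lambda_j\alpha_j,\qquad\lambda_m\langle p_m,y_j-y_m\rangle\le\lambda_{m-1}e_{m-1}.$$

Define

$$J_m=\sum_{i\ge m}\lambda_ie_i,\qquad\phi_m(x)=J_{m+1}+\lambda_m\langle p_m,x-y_{m+1}\rangle.$$

Then $\phi_m(y_m)=J_m$ and $\phi_m(y_{m+1})=J_{m+1}$. The first condition on $\lambda_m$ in the display gives $J_{m+1}\le\lambda_m\alpha_m$. Thus $\phi_m(0)\le0$, and $\phi_m(y_j)\le0\le J_j$ for $j\ge m+2$. The second gives $\phi_m(y_j)\le J_{m-1}\le J_j$ for $j<m$.

The function $J=\max(0,\sup_m\phi_m)$ is convex and 1-Lipschitz. It is minimal at $0$ and satisfies $J(y_j)=J_j$. By convexity, $J=\phi_m$ on the segment $[y_m,y_{m+1}]$, so $\lambda_mp_m\in\partial J$ at every point of that segment.

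Starting from $y_0$, Algorithm (1.1) therefore traverses the $m$-th segment in $n_m$ equal steps. Since $\langle y_m,y_{m+1}\rangle>0$, all points of this segment have norm at least $q^m/\sqrt2$. □

## Appendix E. Convergence rate

*Proof of Theorem 5.1.* Under Theorem 3.6, take $q=2$ and use (C.4). Under Theorem 3.2, fix a finite $q>2/(1-a)$ and use (B.6), the equation $\psi=f_0-\Delta\Xi(u)$, and the Lipschitz property of $K'$.

The constants in these estimates depend neither on the initial point nor on the chosen zero. Restarting at $x^m$ therefore gives, for every $z\in Z$,

$$\sum_{k>m}\big(\|\psi^k\|^q+\|x^{k+1}-x^k\|^q\big)\le C\|\Xi(x^m)-\Xi(z)\|^q.\tag{E.1}$$

In particular, $\psi^m\to0$. For large $m$, let $z$ be the projection of $x^m$ onto the closed convex set $Z$. By (5.1), (A.1) and the Lipschitz property of $K'$,

$$\|\Xi(x^m)-\Xi(z)\|\le C'\|\psi^m\|.$$

With $S_m=\sum_{k\ge m}\|\psi^k\|^q$, inequality (E.1) yields $S_{m+1}\le C''(S_m-S_{m+1})$. Thus $S_m$ decreases geometrically. By (E.1) again, $\|x^{k+1}-x^k\|$ is bounded by a convergent geometric sequence. Hence $\{x^k\}$ converges linearly, and its limit is a zero by closedness of the graph. □
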